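\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde O}
\newcommand{\alg}[1]{\texttt{#1}}

\title{The Price of Not Sensing Collisions in Structured Multi-Player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much $M$ players sharing $K$ Bernoulli arms can lose by not sensing collisions, under arbitrary prior information about the means. We prove that if regret $R$ is attainable with collision sensing, or even by a central controller, then regret
\[
\tO\big(R+\min\{MR,\ \sqrt{KMR},\ K\sqrt M\}+M^2\big)
\]
is attainable without it. We also prove that all three regimes of the minimum are tight up to logarithmic factors. For $K\ge M^2$, collision sensing is therefore worth a factor $\widetilde\Theta(M)$, or an additive $\widetilde\Theta(K\sqrt M)$, in the worst case. The upper bounds come from black-box simulations of an arbitrary centralized policy, and require no lower bound on any mean or gap.
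\end{abstract}

\section{Introduction and Contribution}

\subsection{Multi-player Bandits}

There are $K$ arms, $M$ players with $2\le M<K$, and $T$ time slots. In slot $t$, arm $k$ holds a Bernoulli reward $X_k(t)$ of mean $\mu_k$, independently across arms and slots. A player who selects $k$ collects $X_k(t)$ if nobody else selects $k$, and $0$ otherwise. The players know $K$, $M$ and $T$, start together, have no identifiers, and run the same program with private random bits. If they can also read a common random string, we say that they \emph{share a seed}.

\subsection{With and Without Collision Information}

\emph{Without sensing}, a player sees only the rewards it collects. \emph{With sensing}, it is also told whether it collided. A \emph{centralized policy} $\cA$ selects in round $t$ a set $A_t$ of $M$ arms (an $M$-set) and observes $X_k(t)$ for all $k\in A_t$. A centralized policy can emulate any distributed algorithm without earning less.

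\subsection{Regret Minimization with Prior Information}

Sort the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and write
\[
U=\sum_{m\le M}\mu_{(m)},\qquad \theta=\mu_{(M)},\qquad \mu(A)=\sum_{k\in A}\mu_k,\qquad \Delta(A)=U-\mu(A).
\]
The regret of a slot is $U$ minus the means of the arms selected by exactly one player. It lies in $[0,U]$. The regret $R(T,\mu)$ is the expected sum over all slots. For a centralized policy we write $R_\cA=\EE\sum_{t\le T}\Delta(A_t)$.

Prior information is described by a known distribution $\nu$ of $\mu$. It may, for instance, be supported on linear, unimodal or Lipschitz mean vectors. We denote by
\[
R_{\rm c}(\nu)\le R_{\rm s}(\nu)\le R_{\rm ns}(\nu)
\]
the optimal average regret under $\nu$ of a centralized policy, of players with sensing, and of players without sensing. No seed is shared in these definitions. We ask how much larger than the first two quantities the third can be.

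\subsection{Related Work}

The centralized problem goes back to \cite{anantharam}. With sensing, players can obtain ranks by musical chairs \cite{rosenski}, send bits by colliding \cite{sicmmab}, and match the centralized asymptotic regret \cite{wang}. Without sensing, the algorithms of \cite{lugosi,sicmmab,ecsic} need bounds on the means or pay for small ones.

Our starting point is the work of Huang, Combes and Trinh \cite{hct}, who removed these restrictions. Their players first agree on an arm of nearly maximal mean. A bit sent on that arm takes about $1/\mu_{(1)}$ slots, each costing at most $M\mu_{(1)}$, so its price does not depend on the means. They leave open whether the performance available with sensing is attainable without it. Later work covers unknown collision rewards \cite{pacchiano}, faster synchronization of two players \cite{zhang}, and adversarial rewards \cite{gan}. The model in which collisions cannot be used to communicate at all is studied in \cite{bbs,liusellke}. See \cite{survey} for a survey.

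All these works treat the arms as unrelated. Centralized learners can exploit general structure \cite{ossb}, and distributed algorithms exist for Lipschitz structure with sensing \cite{rege}. We know of no published bound for general structure without sensing, and of no polynomial separation between sensing and no sensing in the stochastic model.

\subsection{Our Contribution}

Let $\tO$ hide a universal constant times a fixed power of $\ln(KT)$. We prove that every prior satisfies
\begin{equation}\label{eq:law}
R_{\rm ns}(\nu)=\tO\big(R+\min\{MR,\ \sqrt{KMR},\ K\sqrt M\}+M^2\big),\qquad R=R_{\rm c}(\nu).
\end{equation}
Conversely, for each $n$ from about $M$ to about $K$, we construct a prior with $R_{\rm s}(\nu)=\tO(n)$ and $R_{\rm ns}(\nu)=\Omega(\min\{Mn,\sqrt{KMn}\})$. When $K\ge M^2$, this lower bound absorbs the term $M^2$, and the worst-case price is determined up to logarithms (Table~\ref{tab}).

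Thus, once the players may exploit structure, the question of \cite{hct} has a negative answer. Moreover, the loss of sensing alone can cost as much as the loss of the central controller and of sensing together.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Regret $R$ with sensing & Always attainable without sensing & Necessary for some prior\\
\hline
$M\le R\le K/M$ & $MR$ & $MR$\\
$K/M\le R\le K$ & $\sqrt{KMR}$ & $\sqrt{KMR}$\\
$R\ge K$ & $R+K\sqrt M$ & $K\sqrt M$ (and trivially $R$)\\
\hline
\end{tabular}
\caption{The price of not sensing collisions for $K\ge M^2$, up to logarithmic factors.}
\label{tab}
\end{table}

With a shared seed, our upper bounds hold for every $\mu$ separately, so they also apply to minimax regret over any class. Two differences from \cite{hct} should be kept in mind. We assume that $M$ is known. We also lose logarithmic factors, so we do not improve their leading term in $\ln T$, although our additive overhead $\tO(K\sqrt M+M^2)$ is polynomially smaller in $K$ and $M$ than their $K^2M\ln T$.

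\section{Algorithm and Analysis}

Fix a centralized policy $\cA$, which the players will simulate. We reserve \emph{slot} for real time and \emph{round} for simulated time. Let $L=\lceil C\ln(KT)\rceil$, with $C$ a large universal constant. A \emph{word} consists of $O(L)$ bits. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $e^{-\Omega(L)}$. We assume $U>0$, since otherwise there is no regret. Proofs are in the appendix.

\subsection{Step 1: Agreement on Virtual Arms}

The virtual arms of \cite{hct} are time slices of one good arm. Searching all $K$ arms for a good one is too expensive here. The subroutine \alg{VirtualAgreement} instead combines many arms, possibly all poor, into $M$ good virtual arms. Its input is a public list $Z_1,Z_2,\dots$ of $M$-sets, of one of two kinds.
\begin{itemize}
\item The \emph{silent list} consists of the sets that $\cA$ selects if it observes only zeros, its random bits being read from the seed.
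\item The \emph{uniform list} consists of independent uniform $M$-sets read from the seed. Random tuples of arms also carry the messages in \cite{gan}.
\end{itemize}

The subroutine runs phases $n=1,2,4,\dots$. In phase $n$, a \emph{pass} consists of $Mn$ slots indexed by $(t,r)$, with $t\le n$ and $r\le M$. Virtual arm $i\in\{1,\dots,M\}$ uses the arm of $Z_t$ in position $i+r$ modulo $M$. Distinct virtual arms never collide. A player alone on one of them collects some reward during a pass with probability
\[
q=1-\prod_{t\le n}\prod_{k\in Z_t}(1-\mu_k).
\]

Each player first spends $L$ passes on independent uniform virtual arms. It is \emph{satisfied} if at least $L/20$ of these passes bring a reward. The players then run musical chairs, followed by a \emph{vote}, in which each submits a word and all learn the largest. Both take a fixed number $\tO(1)$ of passes and are specified in Appendix~\ref{app:agree}. A player exits if it is satisfied and the vote reports that everyone is.

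\begin{lemma}\label{lem:agree}
Let $n^\star$ be the least $n$ with $\sum_{t\le n}\mu(Z_t)\ge1/2$, capped at $T$. W.h.p., within $\tO(Mn^\star)$ slots, either the horizon is reached or all players exit simultaneously with distinct ranks $1,\dots,M$. Each later vote takes $\tO(Mn^\star)$ slots. Moreover, $\EE[MUn^\star]$ is at most $2MR_\cA+2M^2$ for the silent list and at most $2K+2M^2$ for the uniform list.
\end{lemma}

The player of rank $1$ is the \emph{leader}, and the others are \emph{followers}.

\subsection{Step 2: Election of a Good Arm}

The subroutine \alg{ElectArm} adapts the doubling search of \cite{hct}. It takes a set of candidate arms and a \emph{sweep}, that is, a block of slots in which each candidate is sampled without collision by a designated player. At level $v=1,1/2,1/4,\dots$, the players perform $L/v$ sweeps. They then vote for a candidate that gave at least $L$ rewards, and stop if there is one.

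To send a bit on the elected arm, the receiver selects it for $L/v$ slots. The sender does the same if the bit is $1$, and everyone else stays away. A \emph{conference} is an exchange of $O(M)$ words in total between the leader and the followers, with message lengths known to the leader. To schedule it, the leader first tells each follower, in rank order, the start and length of its turn. Conferences are padded to a public length.

\begin{lemma}\label{lem:elect}
Let $a$ be the largest mean of a candidate. W.h.p., every level reached satisfies $v\ge a/4$, and an arm elected at level $v$ has mean at least $v/2$. A conference on it takes $\tO(M/v)$ slots and is correct w.h.p.
\end{lemma}

\subsection{Step 3: Simulation by the Leader Alone}

In \alg{SoloSimulation}, the leader explores while the followers exploit, as in \cite{wang}. The followers occupy a \emph{baseline} $B=\{b_1,\dots,b_M\}$, initially $\{1,\dots,M\}$.

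The leader can sample any $M$-set $A$ in $M$ slots. It fixes a bijection $\sigma:B\to A$ that is the identity on $A\cap B$. In slot $r$, follower $m$ selects $b_m$ if $m\ne r$ and $b_1$ if $m=r$, while the leader selects $\sigma(b_r)$. No collision occurs, the followers need not know $A$, and the regret of these slots is
\begin{equation}\label{eq:solo}
(M-1)\Delta(B)+\Delta(A).
\end{equation}

The leader runs $\cA$ in this way, in epochs of $n=1,2,4,\dots$ rounds. After an epoch, it draws one of its rounds uniformly and takes the set $A$ of that round. The players run \alg{ElectArm} with candidates $A$ and the sweep just described, giving up after level $v=1/n$. If an arm is elected, $A$ becomes the baseline, and a conference gives follower $m$ its new $b_m$ and $b_1$. Otherwise the baseline is kept.

\begin{lemma}\label{lem:solo}
The expected regret of \alg{SoloSimulation} is $\tO(MR_\cA+M^2+\EE[MUn^\star])$.
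\end{lemma}

\subsection{Step 4: Coarse Classification of the Arms}

To lose less than a factor $M$, the players need nearly optimal arms on which to wait. The subroutine \alg{ClassifyArms} provides them. It has a parameter $\alpha\in[\sqrt M,M]$ and follows an election among all $K$ arms. By Lemma~\ref{lem:elect}, a conference then has regret $\tO(MU/\mu_{(1)})=\tO(M^2)$.

The subroutine runs stages of precision $\gamma=1/10,1/20,1/40,\dots$. The leader keeps a number $\ell$, an $M$-set $H$ and a subset $S\subset H$. Initially these are $0$, $\{1,\dots,M\}$ and $\emptyset$. In each stage every player receives one arm of $H$, and those with an arm of $S$ stay on it. The remaining $M'=M-|S|$ players are \emph{owners}. The arms outside $S$ are partitioned among the owners into cells of size at most $3K/M'$. A cell consists of its owner's arm of $H$ and an interval of the arms outside $H$. Put
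\[
u=\ell+10\gamma,\qquad r(s)=\sqrt{Lu/s}+L/s,\qquad \bar s=\min\{s:r(s)\le\gamma\}.
\]
An owner samples each arm of its cell up to $\bar s$ times. It \emph{drops} arm $k$ after $s<\bar s$ samples if the empirical mean satisfies $\hat\mu_k+2r(s)<\ell$. When finished, it waits on its arm of $H$ until $\lfloor3K/M'\rfloor\bar s$ slots have elapsed. Let $s_k$ be the number of samples used for $\hat\mu_k$.

Let $y$ be the $M'$-th largest empirical mean among the arms that were sampled and not dropped. An arm is called
\begin{itemize}
\item \emph{high} if it is in $S$, or was not dropped and has $\hat\mu_k>y+3\gamma$;
\item \emph{low} if it was dropped, or has $\hat\mu_k<y-3\gamma$;
\item \emph{middle} otherwise.
\end{itemize}
The new $H$ consists of $S$ and the $M'$ undropped arms with the largest empirical means. The new $S$ is the set of high arms, and the new $\ell$ is $(y-\gamma)_+$. The subroutine stops if $\alpha y\ge12M\gamma$.

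An $M$-set is \emph{regular} if it contains every high arm and no low arm.

\begin{lemma}\label{lem:class}
W.h.p., \alg{ClassifyArms} has regret $\tO(KM/\alpha+M^2)$ and, if it stops, its last stage satisfies the following.
\begin{enumerate}
\item[(i)] $|y-\theta|\le\gamma$. High arms have $\mu_k\ge\theta+\gamma$, low arms have $\mu_k\le\theta-\gamma$, and middle arms have $|\mu_k-\theta|\le5\gamma$. The final $H$ is regular.
\item[(ii)] Every regular set $B$ has $\Delta(B)\le\alpha y$. Given an $M$-set $A$ and the classes of its arms, the leader can form a regular set $B$ with $\Delta(B)\le11\Delta(A)$.
\item[(iii)] Every arm that is not low has a \emph{scale} $a_k\ge y$ with $a_k/2\le\mu_k\le2a_k$. Middle arms have scale $y$, and the leader knows the scales of the high arms.
\item[(iv)] Every arm that is not high has $\sqrt{\mu_k/s_k}\le\gamma+(\theta-\mu_k)_+$. The owners can draw $s_k+1/\gamma$ fresh samples of every such arm, at total regret $\tO(KM/\alpha)$.
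\end{enumerate}
\end{lemma}

\subsection{Step 5: Simulation by a Team}

The subroutine \alg{TeamSimulation} runs $\cA$ in epochs of $n=n_0,2n_0,4n_0,\dots$ rounds. An epoch is \emph{short} if $\alpha yn<K$ and \emph{long} otherwise. Its parameters are
\[
g=\Big\lceil\frac K{\alpha yn}\Big\rceil,\qquad w=\Big\lceil\max\Big\{\frac nK,\frac1y\Big\}\Big\rceil .
\]
The first baseline is $B=H$. For each later epoch, the leader takes the set $A$ of a uniform round of the previous epoch, asks the owners for the classes of its arms, and forms $B$ by Lemma~\ref{lem:class}(ii).

\paragraph{Links and calls.}
Player $m$ receives a \emph{home} $b_m\in B$, and the leader's home is a middle arm. Players stay at home unless stated otherwise.

Two players who know each other's homes and scales can form a \emph{link}. They signal on the home with the larger scale $a$, using $\lceil L/a\rceil$ slots per bit, and the sender steps aside to the other home when needed. Disjoint links work in parallel.

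The leader can also \emph{call} any one follower. At a public time, each follower $m$ watches its home for $\lceil L/a_{b_m}\rceil$ slots, while the leader occupies the home of the follower it wants. A follower who sees no reward opens a link with the leader.

A call, or a word on a link, occupies $\tO(1/a)$ slots on two arms whose means add up to at most $4a$. It therefore
\begin{equation}\label{eq:link}
\text{takes $\tO(1/y)$ slots, and adds $\tO(1)$ to the regret $\Delta(B)$ paid in each slot.}
\end{equation}
At the start of the epoch, $O(1)$ conferences distribute all the homes and scales that will be needed.

\paragraph{Tables.}
Selecting arm $k$ in a simulated round is a \emph{request} for $k$. Requests for each arm are numbered from $1$ in each epoch. The first $N_k$ of them are served from a table, where $N_k=1/\gamma$ if the epoch is short and $k$ is not high, and $N_k=0$ otherwise.

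At the start of a short epoch, the owners draw the fresh samples of Lemma~\ref{lem:class}(iv). The samples of arm $k$ form its \emph{pool}. The first $\min\{g,M'\}$ owners are \emph{keepers}. Any other owners are divided evenly among the keepers. They take turns sending their keeper, over links, the index, pool size and number of ones of each of their arms.

The seed supplies independent uniform variables $\xi_{k,i}\in[0,1]$. The keeper of arm $k$ draws from the pool without replacement by setting
\[
x_{k,i}=\mathbf 1\{\xi_{k,i}<p_{k,i}\},\qquad i=1,\dots,N_k,
\]
where $p_{k,i}$ is the fraction of ones left after removing $x_{k,1},\dots,x_{k,i-1}$. Every player can compute the \emph{guess} $\mathbf 1\{\xi_{k,i}<y\}$. A requested entry that differs from its guess is an \emph{exception}, and only exceptions will be communicated. Guessing with public thresholds and correcting the first error is an idea from interactive compression \cite{bbcr}. Its value here is that the number of exceptions can be charged to the regret of $\cA$.

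\paragraph{Jobs.}
All other requests are served from a queue of samples, as in the black-box reduction of \cite{joulani}. The queues start each epoch empty. They are filled ahead of demand by a rule similar to online row sampling \cite{cmp}.

In round $t$, the leader matches $A_t$ to the players, giving each arm of $A_t\cap B$ to the player whose home it is. Suppose that the $i$-th request for $k$ is matched to $m$, and put
\[
\lambda=\lceil(i+N_k)/L\rceil.
\]
Four coins of bias $1/\lambda$, indexed by $(k,i)$, are read from the seed. Each success launches a \emph{job}, which asks player $m$ to sample arm $k$ exactly $\lambda$ times. The job is \emph{open} in rounds $t,\dots,t+\lambda-1$, and is collected in the last of them. Only its number of ones is reported. A uniform arrangement of its ones and zeros, read from the seed, is then appended to the queue of $k$.

A launch and a collection each take one call (an idle one if $m$ is the leader). Within a round, launches come first, then collections, then the serving of requests, each in a fixed order.

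Jobs are executed in \emph{frames} of $2L$ slots. At launch, the leader gives the job a position in the frame not used by any open job with the same player or the same arm. In that position of each of the next $\lambda$ frames, player $m$ selects $k$.

\paragraph{Periods.}
The \emph{team} consists of the leader and, in short epochs, the keepers. Its members are arranged in a binary tree of links, and each runs a copy of the simulation with the same seed. Teams shrink from one epoch to the next, so every member knows the whole simulated past. Time is divided into \emph{periods} of a public length $\tO(w)$, each with four parts.
\begin{enumerate}
\item If the next operation of the simulation is a call, the leader makes it and sends the result down the tree.
\item Each member tentatively continues the simulation, using guesses in place of table entries. It stops when the next operation is a call, when the round counter has increased by $w$, or when the epoch ends.
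\item Each keeper finds its first exception in this stretch, and the tree selects the earliest one. The team accepts the stretch up to and including that entry, which it corrects. If there is no exception, it accepts the whole stretch.
\item All players execute $w+1$ frames.
\end{enumerate}
At most $M$ additional periods at the start send the list of high arms to the team. At most $M$ at the end call the followers to tell them when the epoch finishes.

\begin{lemma}\label{lem:faithful}
W.h.p., every job finds a free position, every job is completed without collision before it is collected, and no request meets an empty queue. On this event, and barring communication errors, the accepted simulation coincides with a run of $\cA$ on independent Bernoulli rewards of means $\mu$.
\end{lemma}

\begin{lemma}\label{lem:epoch}
Condition on the simulated past of an epoch and on its baseline $B$. Let $\rho$ be the expected regret of $\cA$ over the rounds of this epoch. Apart from failure events, the expected regret of the epoch is
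\begin{align*}
&\tO\big(\rho+(n+K/y)\Delta(B)+K+M^2\big)&&\text{if it is long},\\
&\tO\big(\alpha\rho+\alpha n\Delta(B)+KM/\alpha+M^2\big)&&\text{if it is short}.
\end{align*}
\end{lemma}

\subsection{Putting the Steps Together}

\begin{algorithm}[h]
\caption{Running $\cA$ without collision sensing (for each player)}
\label{algo}
\begin{algorithmic}
\REQUIRE $K$, $M$, $T$, the policy $\cA$, a variant (a), (b) or (c), and $\alpha\in[\sqrt M,M]$ for variant (b)
\IF{variant (a)}
\STATE Run \alg{VirtualAgreement} on the silent list, then \alg{SoloSimulation}
\ELSE
\STATE In variant (c), set $\alpha\gets\sqrt M$
\STATE Run \alg{VirtualAgreement} on the uniform list
\STATE Run \alg{ElectArm} on all arms, with a round-robin sweep of $\lceil K/M\rceil$ slots
\STATE Run \alg{ClassifyArms} with parameter $\alpha$, obtaining $y$
\STATE Set $n_0\gets\lceil K/(\alpha^2y)\rceil$ in variant (b) and $n_0\gets\lceil K/y\rceil$ in variant (c)
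\STATE Run \alg{TeamSimulation} with first epoch length $n_0$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $\cA$ be any centralized policy, and let the players share a seed. For every $\mu\in[0,1]^K$, the three variants of Algorithm~\ref{algo} satisfy
\begin{align*}
\text{\rm(a)}\quad R(T,\mu)&=\tO(MR_\cA+M^2),\\
\text{\rm(b)}\quad R(T,\mu)&=\tO(\alpha R_\cA+KM/\alpha+M^2),\\
\text{\rm(c)}\quad R(T,\mu)&=\tO(R_\cA+K\sqrt M+M^2).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
Every prior $\nu$ satisfies \eqref{eq:law}, without any shared seed.
\end{corollary}

\section{A Matching Lower Bound}

When all means are of order $1/M$, a player with sensing can receive one bit per slot. A player without sensing collects only about one reward every $M$ slots, so it has far fewer likely histories. We write a key on some of the arms, and let a complicated known function of the key determine the best arms. With sensing, one player can receive the whole key and evaluate the function. Without sensing, a counting argument in the style of Shannon \cite{shannon} shows that for some function the key is useless.

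\begin{theorem}\label{th:lower}
Let $n$ be an integer with $\max\{M,16\}\le n\le K/(80\ln K)$, and let $T=2Mn$. There is a finite class $\mathcal F\subset[\frac1{8M},\frac1M]^K$ with the following properties.
\begin{enumerate}
\item[(i)] Players with sensing, but without identifiers or a seed, can achieve regret $O(n\ln^2K)$ on every $\mu\in\mathcal F$.
\item[(ii)] Players without sensing, even with identifiers and a seed, have average regret over $\mathcal F$ at least
\[
\tfrac1{64}\min\{Mn,\sqrt{KMn}\}.
\]
\end{enumerate}
\end{theorem}

Taking $n\le K/M$ gives a ratio $\Omega(M/\ln^2K)$. Taking the largest allowed $n$ gives regret $O(K\ln K)$ with sensing and $\Omega(K\sqrt{M/\ln K})$ without. In these instances every arm has mean at least $\mu_{(1)}/8$, so every arm is good in the sense of \cite{hct}. The separation therefore persists after the players have agreed on a good arm.

\section{Conclusion}

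Over all forms of prior information, the extra regret due to undetected collisions is governed by $\min\{MR,\sqrt{KMR},K\sqrt M\}$. For $K\ge M^2$ and $R\ge M$, our bounds match up to logarithmic factors. We do not know whether the additive $M^2$ is needed outside this range, or whether the seed can be removed from the bounds for individual instances.

\appendix
\section{Proofs}

\subsection{Technical results}

We use the inequalities of Chernoff, Hoeffding and Bernstein. In particular:
\begin{itemize}
\item If $Y$ is a sum of independent variables in $[0,b]$, then $\PP(Y\le(1-\eta)\EE Y)\le e^{-\eta^2\EE Y/(2b)}$.
\item The average of $s$ independent Bernoulli variables with a common mean at most $u$ is within $\sqrt{Lu/s}+L/s$ of that mean, except with probability $2e^{-L/2}$.
\item If $Y$ is a sum of adapted indicators whose conditional means always add up to at most $m$, then $\PP(Y\ge L)\le e^{2m-L}$.
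\end{itemize}
Since $U=M\theta+\sum_k(\mu_k-\theta)_+$, every $M$-set satisfies
\begin{equation}\label{eq:gap}
\Delta(A)=\sum_{k\notin A}(\mu_k-\theta)_++\sum_{k\in A}(\theta-\mu_k)_+ .
\end{equation}

\paragraph{Horizon.}
In the analysis, the phase, level, stage or epoch running at slot $T$ is allowed to finish, which can only increase the regret. Simulations are cut at round $T$, which is not completed before slot $T$. Each subroutine has $O(L)$ phases, levels, stages or epochs, all of length polynomial in $K,T,L$.

\paragraph{Failures.}
Only polynomially many events are claimed to hold w.h.p. For $C$ large, all of them hold except with probability $e^{-\Omega(L)}$. When they hold, we bound the regret by a function of an ideal run, in which $\cA$ reads independent Bernoulli samples. This function is polynomially bounded in absolute value, and the regret is always at most $MT$. Taking expectations in the ideal run therefore changes the bound by $O(1)$, which we omit. Different uses of the seed read independent parts of it.

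\subsection{Proof of Lemma \ref{lem:agree}}\label{app:agree}

\paragraph{Satisfaction.}
For a given player, the test passes are independent. Each brings a reward with probability $q(1-1/M)^{M-1}\in[q/e,q]$. By Chernoff's inequality, w.h.p.\ nobody is satisfied if $q<1/40$, and everybody is if $q\ge1/4$.

\paragraph{Musical chairs.}
A \emph{move} consists of eight blocks of $L$ passes. A \emph{chair} is a pair formed by a block and a virtual arm $i<M$. A player occupies it by following virtual arm $i$ in that block. At all other times it follows virtual arm $M$. There are $8(M-1)\ge4M$ chairs. If $q\ge1/40$, then w.h.p.\ a player collects a reward on its chair exactly when it is alone there.

Let $Q$ be the power of two in $[2M,4M)$. For $L$ moves, each unseated player tries a uniform chair among the first $Q$ and keeps it if rewarded. Seated players keep occupying their chairs. The other players block fewer than $Q/2$ chairs in each move. Hence w.h.p.\ everybody ends on a distinct chair.

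\paragraph{Votes and ranks.}
View these $Q$ chairs as the leaves of a complete binary tree, and assign a different chair to each internal node. The representative of a node is the player on its leftmost occupied leaf.

Proceed upwards, one level at a time. On the chair of each node, the representatives of its two children exchange the number of players and the largest word in their subtrees. A bit takes one move: the receiver occupies the chair, and the sender does so exactly when the bit is $1$. An empty subtree is read as zero, so each player learns whether it represents the parent. Then proceed downwards, passing on the overall largest word and the number of players to the left of each subtree. This gives everybody the result and a rank in $\tO(1)$ moves. To test satisfaction, unsatisfied players submit $1$ and the others submit $0$.

\paragraph{Termination.}
If $q<1/40$, nobody is satisfied, so nobody exits, whatever the vote returns. If $q\ge1/40$, the vote is correct, so either all players exit or none does. Later votes reuse the virtual arms of the exit phase. If $n^\star<T$ and $n\ge n^\star$, then $q\ge1-e^{-1/2}>1/4$, so the players exit in a phase $n<2n^\star$. If $n^\star=T$, the time bounds are immediate.

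\paragraph{The two lists.}
Fix the list. Selecting $Z_1,\dots,Z_{n^\star-1}$ yields no reward with probability at least $1/2$, and the means of these sets add up to less than $1/2$.

For the silent list, $\cA$ selects exactly these sets on that event. Hence $R_\cA\ge\frac12\EE[U(n^\star-1)-\frac12]$, which gives the first bound.

For the uniform list, let $\tau$ be the first round with a reward when the list is played. The observation above gives $\EE n^\star\le2\EE\tau$. By Maclaurin's inequality, a uniform $M$-set yields no reward with probability at most $(1-\sum_k\mu_k/K)^M\le e^{-MU/K}$. Hence $\EE\tau\le1+K/(MU)$, which gives the second bound. \hfill$\square$

\subsection{Proof of Lemmas \ref{lem:elect} and \ref{lem:solo}}

At level $v$, candidate $k$ gives $L\mu_k/v$ rewards on average. W.h.p.\ it reaches $L$ rewards if $\mu_k\ge2v$, and does not if $\mu_k<v/2$. If a level $v<1$ is reached, nothing was elected at level $2v$, so $a<4v$. A bit on the elected arm is misread with probability at most $(1-v/2)^{L/v}\le e^{-L/2}$. This proves Lemma~\ref{lem:elect}.

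For Lemma~\ref{lem:solo}, the $O(L^2)$ votes cost $\tO(MUn^\star)$. The terms $\Delta(A_t)$ in \eqref{eq:solo} contribute at most $R_\cA$. The baseline of the first epoch contributes at most $M^2$.

Consider a completed epoch of $n$ rounds. Let $A$ be the set drawn from it and $v\ge1/n$ the last level reached. By Lemma~\ref{lem:elect},
\[
U=\Delta(A)+\mu(A)\le\Delta(A)+4Mv.
\]
The sweeps and the conference take $\tO(M/v)$ slots, so they cost $\tO(Mn\Delta(A)+M^2)$. If an arm is elected, the next baseline is $A$. Otherwise $v=1/n$, and the baseline that is kept has $\Delta(B)\le U\le\Delta(A)+4M/n$. In both cases the baseline contributes at most $2Mn\Delta(A)+8M^2$ in the next epoch. Finally, $n\EE\Delta(A)$ is the expected regret of $\cA$ in the completed epoch. Summing over epochs proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:class}}

\paragraph{Invariant.}
We show that at the start of each stage
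\begin{equation}\label{eq:inv}
\mu_k\ge\ell\ \ (k\in H),\qquad \mu_k\le u\ \ (k\notin S),\qquad \mu_k\ge\theta+\gamma\ \ (k\in S).
\end{equation}
This holds initially. It implies that $|S|<M$, that $\theta$ is the $M'$-th largest mean outside $S$, and that $\ell\le\theta\le u$.

W.h.p.\ every empirical mean based on $s$ samples is within $r(s)$ of the true mean. A dropped arm then satisfies
\begin{equation}\label{eq:drop}
\mu_k<\ell-r(s_k)<\theta-\gamma .
\end{equation}
So $\theta$ is also the $M'$-th largest mean among the undropped arms outside $S$. Their estimates have error at most $\gamma$, hence $|y-\theta|\le\gamma$. Statement (i) now follows from the definition of the classes.

Every arm of the new $H$ has mean at least $(y-\gamma)_+$. Every arm that is not high has mean at most $y+4\gamma\le(y-\gamma)_++10(\gamma/2)$. Thus \eqref{eq:inv} holds in the next stage.

\paragraph{Regret.}
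In the first stage $\ell=0$. In later stages $\ell<24M\gamma/\alpha$, because the previous stage did not stop. Hence $u/\gamma\le34M/\alpha$ in every stage. Also $1/\gamma\le\bar s=O(Lu/\gamma^2)$.

An optimal set consists of $S$ and $M'$ arms of mean at most $u$. The regret of a sampling slot is thus at most the sum of $u-\mu_k\le10\gamma+(\ell-\mu_k)_+$ over the arms selected by the owners. Over the stage, this is at most
\[
30K\gamma\bar s+\sum_{k\notin S}s_k(\ell-\mu_k)_+ .
\]
An arm with $\delta=\ell-\mu_k>0$ is no longer sampled once $3r(s)<\delta$. Since $\delta\le u$, we get $s_k=O(Lu/\max\{\delta,\gamma\}^2)$, and so $s_k\delta=O(Lu/\gamma)$. Sampling therefore costs $O(KLu/\gamma)=\tO(KM/\alpha)$ per stage.

Each stage needs $O(L)$ conferences. The cells are described by their endpoints and the arms of $H$ between them, which is $O(M)$ words in total. The leader finds the integer $\bar sy$ by bisection, each owner reporting how many of its undropped arms reach the proposed count. The leader then knows how many of the best $M'$ arms to ask from each owner. It collects them with their estimates, and announces $y$. These conferences cost $\tO(M^2)$.

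\paragraph{Statement (ii).}
An optimal set and a regular set both contain all high arms. Their other arms have means at most $\theta+5\gamma$ and at least $\theta-5\gamma$ respectively. So a regular set has $\Delta(B)\le10M\gamma\le\alpha y$.

Given $A$, let $B$ consist of the high arms, then as many middle arms of $A$ as fit, and then middle arms of $H$ if places remain. If no arm of the third kind is added, $B\setminus A$ consists of high arms. Otherwise $A\setminus B$ consists of low arms. In both cases \eqref{eq:gap} gives $|A\setminus B|=|B\setminus A|\le\Delta(A)/\gamma$. Each exchange removes an arm that is not high and adds one that is not low, so it loses at most $10\gamma$. Hence $\Delta(B)\le11\Delta(A)$.

\paragraph{Statement (iii).}
At the end $y\ge12\gamma$, so middle arms have means in $[y/2,3y/2]$. A high arm has $\mu_k\ge y$. When it was first declared high, its estimate exceeded three times the precision of that stage, so $\mu_k\in[\frac23\hat\mu_k,\frac43\hat\mu_k]$. We take $a_k=\max\{y,\hat\mu_k\}$.

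\paragraph{Statement (iv).}
We have $\sqrt{\mu_k/s_k}\le r(s_k)$. This is at most $\gamma$ for an undropped arm, and at most $\theta-\mu_k$ for a dropped arm by \eqref{eq:drop}. To draw the fresh samples, the players repeat the last stage with the prescribed counts and twice the duration. The first term of the regret bound above doubles, and the second increases by at most $Ku/\gamma$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:faithful}}

\paragraph{The ideal run.}
Condition on the outcome of \alg{ClassifyArms}, so that the pool sizes are fixed. Drawing without replacement from a pool of independent Bernoulli samples produces independent Bernoulli samples. So does a uniform arrangement of a binomial number of ones. No decision depends on the rewards of a job before it is collected, and the jobs launched depend only on the requests and the coins.

We may therefore generate in advance, for each arm and epoch, an independent Bernoulli$(\mu_k)$ sequence, independent of the coins. Its first $N_k$ terms form the table, and the following terms form the collected blocks in order. In the ideal run, $\cA$ reads these sequences, whether or not the queues would have sufficed. This run has the law of $\cA$ under $\mu$. A tentative stretch agrees with it before the earliest exception. By induction, the team accepts exactly the ideal run as long as nothing fails.

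\paragraph{Free positions.}
Fix a round $t$, and a player or an arm. In each round $s\le t$, at most four coins concern it. Each of them creates a job open at $t$ with conditional probability at most $1/(t-s+1)$, because such a job needs $\lambda\ge t-s+1$. These probabilities add up to at most $4(1+\ln T)$. So w.h.p.\ fewer than $L$ open jobs concern any player or arm, and one of the $2L$ positions is always free.

\paragraph{Execution.}
Jobs running in the same position have distinct players and distinct arms. A job on an arm of $B$ belongs to the player whose home it is. Hence frames contain no collisions.

Suppose that a job is launched in period $p$ and collected in period $p'>p$. In between, the round counter increases by $\lambda-1\le(p'-p)w$. The number of frames played is $(p'-p)(w+1)\ge\lambda$, so the job is complete.

\paragraph{Queues.}
Consider the $i$-th request for arm $k$, with $i>N_k$. If $i+N_k\le L$, this request launches four jobs of length one, which are collected before it is served.

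Otherwise $i>L/2$. The jobs launched by requests $i'\le i/2$ have length at most $\lceil2i/L\rceil\le4i/L\le i/2$. An arm is requested at most once per round, so these jobs were launched at least $i/2$ rounds earlier and have been collected. Their total length is a sum of independent variables in $[0,4i/L]$, with mean $4\lfloor i/2\rfloor\ge3i/2$. It is at least $i$, except with probability $e^{-L/48}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:epoch}}

All expectations are taken in the ideal run, under the conditioning of the lemma. Let $J$ and $W$ be the numbers of jobs and of exceptions in the epoch.

\paragraph{Regret of the jobs.}
Each sample of arm $k$ in a job of player $m$ changes the regret of its slot by $\mu_{b_m}-\mu_k$, relative to $\Delta(B)$. Given the past, each request launches jobs of expected total length exactly $4$. The expected sum of these changes is therefore
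\[
4\,\EE\sum_t\big(\mu(B)-\mu(A_t)\big)\le4\rho .
\]

\paragraph{Number of jobs.}
The $i$-th request for $k$ launches at most $4L/(i+N_k)$ jobs on average. Each arm thus contributes $\tO(1)$ jobs, and $\EE J=\tO(K)$. In a short epoch there are fewer than $M$ high arms, and every other request contributes at most $4L\gamma$. Since $M\gamma\le\alpha y$, we then have $\EE J=\tO(M+\alpha yn)$.

\paragraph{Number of exceptions.}
In a long epoch $W=0$. In a short epoch, fix a table entry $(k,i)$. The fraction $p_{k,i}$ is distributed as the average of at least $s_k$ Bernoulli$(\mu_k)$ samples, and is independent of $x_{k,1},\dots,x_{k,i-1}$. The threshold $\xi_{k,i}$ is independent of all these variables.

Whether $(k,i)$ is requested in a given round depends only on $x_{k,1},\dots,x_{k,i-1}$ and on variables independent of the pool and thresholds of arm $k$. Given such a request, the probability of an exception is therefore
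\[
\EE|p_{k,i}-y|\le\sqrt{\mu_k/s_k}+|\mu_k-y|\le2(\theta-\mu_k)_++7\gamma,
\]
by Lemma~\ref{lem:class}(i) and (iv). Summing over requests and using \eqref{eq:gap},
\[
\EE W\le2\rho+7M\gamma n\le2\rho+\alpha yn .
\]

\paragraph{Number and cost of periods.}
Every accepted stretch ends before a call, at an exception, after $w$ rounds, or at the end of the epoch. In the first case, that call is made in the next period. So the number of periods is at most
\[
2J+W+n/w+2M+1.
\]
The tree has at most $g$ links and depth $O(L)$. By \eqref{eq:link}, a period costs $\tO(w\Delta(B)+g)$, apart from the changes due to jobs. The conferences of the epoch cost $\tO(M^2)$.

\paragraph{Long epochs.}
Here $g=1$ and $n/w\le K$, so there are $\tO(K)$ periods on average. Since $Kw\le n+2K/y$, the first bound follows.

\paragraph{Short epochs.}
These occur only in variant (b). There $n\ge K/(\alpha^2y)$, so $g\le\lceil\alpha\rceil$. Also $w=\lceil1/y\rceil\le2/y$ and $g\alpha yn\le2K$.

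Drawing the pools costs $\tO(KM/\alpha)$. If $M'>g$, each keeper receives $O(K/g)$ words, all keepers working in parallel. This takes $\tO(K/(gy))=\tO(\alpha n)$ slots and involves $O(K)$ words in total. By \eqref{eq:link}, it costs $\tO(\alpha n\Delta(B)+K)$.

On average there are $\tO(\rho+M+\alpha yn)$ periods. Each costs $\tO(\Delta(B)/y+g)$, which is also $\tO(\alpha)$ by Lemma~\ref{lem:class}(ii). We use the second estimate for the terms $\rho+M$ and the first for the term $\alpha yn$. The periods then cost
\[
\tO\big(\alpha\rho+\alpha M+\alpha n\Delta(B)+K\big).
\]
As $\alpha\le M$, this proves the second bound. \hfill$\square$

\subsection{Proof of Theorem \ref{th:upper} and Corollary \ref{cor}}

Part (a) follows from Lemmas~\ref{lem:agree} and~\ref{lem:solo}.

In variants (b) and (c), \alg{VirtualAgreement} and the votes cost $\tO(K+M^2)$ by Lemma~\ref{lem:agree}. The sweeps of \alg{ElectArm} take $\tO(K/(M\mu_{(1)}))$ slots and cost $\tO(K)$. Then \alg{ClassifyArms} costs $\tO(KM/\alpha+M^2)$. Condition on its outcome.

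Let epoch $j$ have length $n_j$ and baseline $B_j$, and let $\rho_j$ be the expected regret of $\cA$ in it. Then $\sum_j\rho_j\le R_\cA$. By Lemma~\ref{lem:class}(ii) and the uniform draw,
\[
\Delta(B_0)\le\alpha y,\qquad n_j\EE\Delta(B_j)\le22\rho_{j-1}\quad(j\ge1).
\]

In variant (b), long epochs satisfy $K/y\le\alpha n_j$. By Lemma~\ref{lem:epoch}, every epoch therefore costs $\tO(\alpha\rho_j+\alpha n_j\EE\Delta(B_j)+KM/\alpha+M^2)$. For the first epoch, $\alpha n_0\Delta(B_0)\le K+M^2$. Summing over the $O(L)$ epochs gives (b).

In variant (c), all epochs are long and $K/y\le n_j$. Each costs $\tO(\rho_j+n_j\EE\Delta(B_j)+K+M^2)$, and $n_0\Delta(B_0)\le2K\sqrt M$. Summing gives (c).

For the corollary, let $\cA$ be optimal for $\nu$ and put $R=R_{\rm c}(\nu)$. Use variant (a) if $R\le K/M$ and variant (c) if $R\ge K$. Otherwise use variant (b) with $\alpha=\sqrt{KM/R}\in[\sqrt M,M]$. Averaging over $\nu$ gives \eqref{eq:law} with a shared seed. Some value of the seed does at least as well as the average, and this value can be written into the program. \hfill$\square$

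\subsection{Proof of Theorem \ref{th:lower}}

\paragraph{The instances.}
Put $\Lambda=\min\{Mn,\sqrt{KMn}\}\ge32$ and
\[
b=\frac1{2M},\qquad d=\lceil25n\log_2K\rceil,\qquad K'=\min\{K-d,Mn\},\qquad \varepsilon=\frac14\sqrt{\frac{K'}{2Mn}} .
\]
The assumptions give $bT=n$, $T\le K^2$, $d\le K/2$, $K'\ge16M$, $K'\ge\frac12\min\{K,Mn\}$ and $\varepsilon\le1/4$.

For $x\in\{0,1\}^d$ and $z\in\{0,1\}^{K'}$, define $\mu^{x,z}$ as follows. There are $d$ \emph{key arms}, of means $b(1+x_i)/4$, and $K'$ \emph{target arms}, of means $b(1+\varepsilon z_k)$. Any other arms have mean $b/4$. The regret of a slot is at most $2Mb=1$. We take
\[
\mathcal F=\{\mu^{x,f(x)}:x\in\{0,1\}^d\}
\]
for a function $f:\{0,1\}^d\to\{0,1\}^{K'}$ chosen below.

\paragraph{With sensing.}
The players run musical chairs on arms $1,\dots,M$. An unseated player succeeds in each slot with probability at least $1/(eM)$, so $O(M\ln K)$ slots give everybody a rank. They divide the key arms among themselves and sample each one $O(\ln K/b)$ times. This determines $x$ in $O(d\ln K)$ slots. With suitable constants, the total error probability is at most $K^{-2}\le1/T$.

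Using one slot per bit, the followers send their parts of $x$ to the leader. The leader computes $f(x)$ and sends each follower its arm in an optimal set. The whole procedure takes $O(d\ln K)=O(n\ln^2K)$ slots. This proves (i) for every $f$.

\paragraph{A fixed strategy against random targets.}
A \emph{strategy} specifies, for each player, a map from its past rewards to its next arm. Every algorithm without sensing, even with identifiers and a seed, is a mixture of strategies. Fix a strategy and $x$, and draw the $z_k$ independently with $\PP(z_k=1)=q=M/(2K')$. We use the change of measure of \cite{auer}.

Let $V_k$ be the number of slots in which exactly one player selects target arm $k$, and put $v_k=\EE[V_k\mid z_k=0]$. Then $\sum_kv_k\le MT/(1-q)\le2MT$. The divergence from Bernoulli$(b)$ to Bernoulli$(b(1+\varepsilon))$ is at most $2b\varepsilon^2$. The chain rule, followed by the inequalities of Pinsker and Jensen, gives
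\[
\EE[V_k\mid z_k=1]\le v_k+T\varepsilon\sqrt{bv_k}.
\]
By the Cauchy--Schwarz inequality,
\[
\EE\sum_kz_kV_k\le q\big(2MT+T\varepsilon\sqrt{2K'Mn}\big)\le\frac{MT}{16}+\frac{MT}8 .
\]
With $Z=\sum_kz_k$ we have $U=Mb+b\varepsilon\min\{M,Z\}$, and
\[
\EE\min\{M,Z\}\ge\EE\Big[Z-\frac{Z^2}{4M}\Big]\ge\frac M2-\frac M{16}-\frac18\ge\frac{3M}8 .
\]
The players earn at most $MbT+b\varepsilon\,\EE\sum_kz_kV_k$ in expectation. The regret averaged over $z$ is thus at least
\begin{equation}\label{eq:fixed}
\frac3{16}b\varepsilon MT=\frac3{64}\sqrt{\frac{K'Mn}2}\ge\frac{3\Lambda}{128}.
\end{equation}

\paragraph{Counting strategies.}
Call a strategy \emph{truncated} if each player selects arm $1$ once it has collected more than $12n$ rewards. In every instance, a player is rewarded in each slot with conditional probability at most $2b$. It therefore collects $12n$ rewards with probability at most
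\[
\binom T{12n}(2b)^{12n}\le(e/6)^{12n}\le2^{-12n}.
\]
Truncating a strategy thus changes its regret by at most $MT2^{-12n}\le1/8$.

A player has at most $T^{12n+1}$ reward histories of length less than $T$ with at most $12n$ ones. This is the only step that uses the absence of sensing. The number $\mathcal N$ of truncated strategies satisfies
\[
\ln\mathcal N\le MT^{12n+1}\ln K\le K^{24n+4}.
\]

\paragraph{Choosing the function.}
Draw the values $f(x)$ independently from the law of $z$ above. For a fixed strategy, the average regret over $\mathcal F$ is an average of $2^d$ independent variables in $[0,T]$. Each has mean at least $3\Lambda/128$ by \eqref{eq:fixed}. By Hoeffding's inequality, the average falls below $3\Lambda/128-1/8$ with probability at most
\[
\exp\Big(-\frac{2^d}{32T^2}\Big)\le\exp\big(-K^{25n-5}\big)<\frac1{\mathcal N}.
\]
Hence there is an $f$ for which this happens to no truncated strategy. For this $f$, every strategy, and so every mixture of strategies, has average regret at least $3\Lambda/128-1/4\ge\Lambda/64$. This proves (ii). \hfill$\square$

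\end{document}
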